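# STRESS-CONSTRAINED DESIGN WITH VANISHING CONSTRAINTS: GENERIC CONVERGENCE OF THE ε-RELAXATION TO LOCAL MINIMIZERS WITHOUT CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationarity theorems for regularizations of mathematical programs with vanishing constraints (MPVCs) assume a constraint qualification at the limit. Stress-constrained design, the application behind this problem class, does not in general provide one. We study this application directly, for any ground structure and any number of load cases, with stiffness linear in the design and polynomial stress constraints. Let every constraint have its own bound, and let the costs and bounds lie outside a certain proper algebraic set. We prove that, for small ε, the local minimizers of the ε-relaxation of Cheng and Guo form finitely many curves, each converging to an S-stationary local minimizer of the MPVC. The designs converge with error O(ε), and the multipliers converge as well. No constraint qualification is assumed. The L-shaped regularization of Hoheisel, Kanzow, and Schwartz does not share this property: for a seven-bar truss and all nearby costs and bounds, it has strict local minimizers whose limit is not weakly stationary. Further examples show that the positive result extends neither to all KKT points nor to all data.

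**Key Words:** Mathematical programs with vanishing constraints, Stress constraints, Multiple load cases, ε-relaxation, Strong stationarity, Genericity.

## 1 Introduction

The subject of this paper is the design problem

$$
\begin{array}{lll}
\min & w^\top a & \\
\text{s.t.} & K(a)U=F, & \\
& f_k^\top u_k\le \bar c_k & \forall k=1,\dots,L,\\
& 0\le a_i\le \bar a_i & \forall i=1,\dots,m,\\
& a_i\,\big(g_e(U)-s_e\big)\le 0 & \forall e\in E_i,\ i=1,\dots,m.
\end{array}\tag{1}
$$

The variables are the element sizes $a\in\mathbb R^m$ and the displacements $U=(u_1,\dots,u_L)\in\mathbb R^{n\times L}$. The columns of $F=(f_1,\dots,f_L)\neq0$ are the load cases. There are two standing assumptions.

- The stiffness matrix is $K(a)=\sum_i a_iK_i$ with $K_i=B_i^\top B_i$, and $\sum_iK_i$ is positive definite.
- The index sets $E_i$ are finite and disjoint, and for $e\in E_i$ the function $g_e$ is a polynomial in the entries of $B_iU$.

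For a truss, $B_i$ is a row vector, the stress $\sigma_{ik}$ is a multiple of $B_iu_k$, and $g_e$ is $\pm\sigma_{ik}$ or $\sigma_{ik}^2$. Finite element models of sheets of variable thickness with von Mises constraints are also of this form.

The stress constraints of an element disappear together with the element. Achtziger and Kanzow [2] abstracted from this feature the class of *mathematical programs with vanishing constraints* (MPVCs). A common way to solve such problems is to relax the last line of (1) by a parameter $t\downarrow0$. The *ε-relaxation* of Cheng and Guo [4], with $t$ in place of ε, requires

$$a_i\,(g_e(U)-s_e)\le t,\qquad a_i\ge t^2 .$$

Apart from the lower bound, this is the MPVC version of the scheme of Scholtes [15]. The *L-shaped regularization* of Hoheisel, Kanzow, and Schwartz [9] instead exempts all elements with $a_i\le t$ from their stress constraints.

Global minimizers of the ε-relaxation are known to converge for trusses [4, 14], although they need not depend continuously on $t$ [18]. Solvers, however, return local solutions. Limits of stationary points have been studied in [7] for a related perturbation of the equilibrium conditions, and in [1, 9, 10, 11] for general MPVCs. Limits of KKT points of the Scholtes scheme are T-stationary under MPVC-MFCQ [10]. For the L-shaped scheme they are M-stationary under the weaker condition MPVC-CPLD [9]. The results on S-stationarity in [1, 9, 11, 15] need a constraint qualification and a nondegeneracy assumption. So do the results in [12] that relate the Morse indices of the relaxed solutions to that of their limit.

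For (1), these hypotheses are a real restriction. MPVC-LICQ fails whenever $K(a)$ is singular, for example when the design leaves a node unused, and MPVC-CPLD can fail there too. Genericity theorems that perturb all problem functions, such as those in [5], remove this difficulty only by altering the equilibrium equations.

We keep the structure and the loads fixed. Only the costs $w$ and the bounds $\bar c_k,\bar a_i,s_e$ vary, each independently of the others. Our results are as follows.

1. For costs and bounds outside a proper algebraic set, every limit of local minimizers of the ε-relaxation is S-stationary and is a local minimizer of (1). The designs converge with error $O(t)$. No constraint qualification, strict complementarity, or second-order condition is assumed at the limit (Theorem 4.1).
2. For the L-shaped scheme this fails on an open set of data. Its strict local minimizers can converge to a point that is not even weakly stationary (Theorem 4.4).

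The closing section of [9] anticipates that the L-shaped scheme will avoid spurious points that attract other methods. The two theorems show that, for local minimizers and generic instances of (1), it is the older scheme that has this guarantee.

The tools are classical. We use Sard's theorem in the manner of Spingarn and Rockafellar [16] (see [6] for its semialgebraic development), Puiseux expansions with parameters [13], and a bound on weighted pseudoinverses [17, 19]. The main new step is Lemma 4.2. There we rescale the thin elements of a solution for a neighbouring value of $t$, and obtain a feasible curve of negative curvature whenever the multipliers are unbounded.

Section 2 collects background material. Section 3 describes the relaxed problems and their solution branches. Section 4 contains the convergence theorem and the counterexamples, and Section 5 discusses the scope of the results.

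Notation: We put $\langle X,Y\rangle=\operatorname{trace}X^\top Y$ and write $K^+$ for the pseudoinverse. For $I\subseteq\{1,\dots,m\}$, the complement is $\bar I$, and $a_I$ is $a$ with its entries outside $I$ set to zero. We define the orthogonal complements

$$\mathcal N_I=\{X\in\mathbb R^{n\times L}\mid B_iX=0\ (i\in I)\},\qquad \mathcal R_I=\Big\{\sum_{i\in I}B_i^\top Q_i\ \Big|\ Q_i\text{ arbitrary}\Big\}.$$

The compliance constraints and the upper bounds on $a$ are written as $g_e(a,U)\le s_e$ with $e\in E_0$, and $E=E_0\cup E_1\cup\dots\cup E_m$. The *data* are $p=(w,s)\in P:=(0,\infty)^m\times(0,\infty)^E$. Finally, $\mathcal D$ is the set of *feasible designs*, that is, of all $a$ such that $(a,U)$ is feasible for (1) for some $U$.

## 2 Preliminaries

### 2.1 Nondegenerate KKT Points

On an open subset of $\mathbb R^d$, consider a program with analytic constraint functions,

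$$\min\ w^\top x\quad\text{s.t.}\quad \Gamma_e(x)\le s_e\ \ (e\in E),\qquad x_i\ge l_i\ \ (i\in M),\tag{2}$$

where $M$ may be empty. At a KKT point, let $H$ be the Hessian of the Lagrangian, and let the columns of $Z$ be a basis of the space orthogonal to the active gradients. The point is *nondegenerate* if LICQ holds, all active constraints have positive multipliers, and $Z^\top HZ$ is nonsingular. We call (2) *regular* if LICQ holds at every feasible point and every KKT point is nondegenerate.

The following facts are standard consequences of the implicit function theorem, see [8]. Parts (a) and (b) hold for any analytic objective.

**Lemma 2.1** *Let the program depend analytically on parameters, and let $x$ be a nondegenerate KKT point.*

*(a) The point and its multipliers extend, locally uniquely, to an analytic family of KKT points with constant active set. The derivative of the objective value with respect to a parameter is the corresponding partial derivative of the Lagrangian.*

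*(b) The point is a local minimizer if and only if $Z^\top HZ$ is positive definite. In this case, for all nearby parameters, the family gives the unique minimizer among the feasible points in a fixed neighbourhood of $x$.*

*(c) For (2) we have $D_wx=-Z(Z^\top HZ)^{-1}Z^\top$. Hence $x$ is a local minimizer if and only if $D_wx$ is negative semidefinite.*

The next lemma is the genericity argument of [16], with the lower bounds left unperturbed.

**Lemma 2.2** *Program (2) is regular for almost all $(w,s)$.*

**Proof.** Fix candidate active sets $A\subseteq E$ and $M_0\subseteq M$. Let $X_0$ be the part of the domain where $x_i=l_i$ for $i\in M_0$. If $s_A$ is a regular value of $\Gamma_A|_{X_0}$, then LICQ holds at all points with these active sets.

Next consider the map

$$(x,\eta,\nu)\mapsto\Big(\nu-\sum_{e\in A}\eta_e\nabla\Gamma_e(x),\ \Gamma_A(x)\Big)$$

from $X_0\times\mathbb R^A\times\mathbb R^{M_0}$ to $\mathbb R^d\times\mathbb R^A$. These spaces have equal dimension. If $(w,s_A)$ is a regular value, then $Z^\top HZ$ is nonsingular at the corresponding KKT points. The subset where some multiplier vanishes has an image of measure zero. Sard's theorem completes the proof. $\square$

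### 2.2 Stationary Points of the Design Problem

For a point $(a,U)$ and multipliers $Y\in\mathbb R^{n\times L}$ and $\eta\in\mathbb R^E$, the *adjoint equation* is

$$K(a)Y=\sum_{e\in E}\eta_e\nabla_Ug_e,\tag{3}$$

and the *reduced costs* are

$$r_i=w_i+\sum_{e\in E_0}\eta_e\,\partial_{a_i}g_e-\langle Y,K_iU\rangle .\tag{4}$$

**Definition 2.3** *A feasible point $(a,U)$ of (1) is*

*(a)* weakly stationary *if (3) holds for some $Y$ and some $\eta\ge0$ such that*

- *$\eta_e=0$ whenever $g_e\ne s_e$,*
- *$r_i=0$ whenever $a_i>0$,*
- *$r_i\ge0$ whenever $a_i=0$ and $g_e<s_e$ for all $e\in E_i$;*

*(b)* S-stationary *if the multipliers can be chosen so that, in addition, for each $i$ with $a_i=0$,*

- *$\eta_e=0$ for all $e\in E_i$,*
- *$r_i\ge0$ if $g_e\le s_e$ for all $e\in E_i$.*

These are the notions of [9, Definition 2.3] for the pairs $(G,H)=(g_e-s_e,a_i)$, with the multipliers of all copies of $H=a_i$ added up to $r_i$. S-stationarity is equivalent to the KKT conditions of (1). T- and M-stationarity lie between (a) and (b).

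To see why constraint qualifications fail, let $K(a)z=0$ with $z\neq0$. The gradient of $z^\top(K(a)u_1-f_1)$ is then a linear combination of the gradients of those $a_i$ with $B_iz\ne0$, and all these $a_i$ are zero. This violates MPVC-LICQ. If all but at most one of these elements are overstressed, the dependence can be given the signs required in MPVC-CPLD. It does not persist at nearby points with $a>0$, so MPVC-CPLD is violated as well.

### 2.3 Puiseux Functions

We use the basic properties of semialgebraic sets from [3]. These sets are closed under first-order definitions and admit cylindrical decompositions. A discrete one is finite, and one with empty interior lies in the zero set of a nonzero polynomial.

Let $\Omega$ be open. We call $\phi(z,t)$, defined for $z\in\Omega$ and small $t>0$, a *Puiseux function* if, for some integers $q\ge1$ and $N\ge0$, the function $\tau^N\phi(z,\tau^q)$ extends analytically to a neighbourhood of $\Omega\times\{0\}$. Then

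$$\phi(z,t)=\sum_{j\ge-N}\phi_j(z)\,t^{j/q}$$

with analytic coefficients, and the series may be differentiated termwise.

An estimate $\phi=O(t^\beta)$ or $\phi=o(t^\beta)$ that holds for each fixed $z$ says that certain coefficients vanish identically. It therefore holds locally uniformly in $z$, and also for all $z$-derivatives of $\phi$. We use this repeatedly.

The next lemma is a semialgebraic form of Puiseux's theorem with parameters, cf. [13].

**Lemma 2.4** *Let $\Omega$ be open and semialgebraic, and let $\theta>0$ be continuous and semialgebraic on $\Omega$. Let $\phi$ be continuous and semialgebraic on $\{(z,t)\mid z\in\Omega,\ 0<t<\theta(z)\}$. Then there is a nonzero polynomial $\pi$ such that $\phi$ is a Puiseux function over $\{z\in\Omega\mid\pi(z)\neq0\}$.*

**Proof.** The value $\phi(z,t)$ is a root of a square-free polynomial $\Pi(z,t,\cdot)$ of some degree $d\ge1$. Write the product of its leading coefficient and its discriminant as $t^k\Delta(z,t)$ with $\pi:=\Delta(\cdot,0)\not\equiv0$.

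Let $\pi(z_0)\ne0$. Over a small complex polydisc around $(z_0,0)$, with $\{t=0\}$ removed, the roots form a covering of degree $d$. The fundamental group of the base is $\mathbb Z$. Hence the roots become single-valued and holomorphic after the substitution $t=\tau^{d!}$. They grow at most like a fixed power of $1/|\tau|$, so Riemann's extension theorem applies after multiplication by a power of $\tau$. By continuity, $\phi$ coincides with one of these roots. $\square$

## 3 The Relaxed Problems

The L-shaped problem NLP$(t)$ of [9] replaces the last line of (1) by $\varphi(g_e-s_e,\ a_i-t)\le0$, where

$$\varphi(x,y)=\begin{cases}xy,& x+y\ge0,\\ -\tfrac12(x^2+y^2),& x+y<0.\end{cases}$$

This constraint holds if and only if $g_e\le s_e$ or $a_i\le t$. Suppose it is active away from the corner $g_e=s_e$, $a_i=t$. Then its gradient is a positive multiple of $\nabla g_e$ if $a_i>t$, and of $\nabla a_i$ if $g_e>s_e$.

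The ε-relaxation is

$$
\mathrm R(t):\qquad
\begin{array}{ll}
\min & w^\top a\\
\text{s.t.} & K(a)U=F,\qquad g_e\le s_e\ \ (e\in E_0),\\
& a_i\ge t^2,\qquad a_i(g_e-s_e)\le t\ \ (e\in E_i,\ i=1,\dots,m).
\end{array}
$$

Here $K(a)$ is positive definite, so $U=U(a):=K(a)^{-1}F$ can be eliminated. We identify R$(t)$ with the program (2) given by the lower bounds $a_i\ge t^2$ and by

$$\Gamma_e(a,t)=\begin{cases}g_e(a,U(a)),& e\in E_0,\\ g_e(U(a))-t/a_i,& e\in E_i,\ i\ge1.\end{cases}$$

Let $\eta\ge0$ and $\nu\ge0$ be the multipliers of $\Gamma\le s$ and of the lower bounds. Define $Y$ by (3) and $r$ by (4). For $e\in E_i$ with $i\geq1$, put

$$\delta_e=\eta_e/a_i,$$

which is the multiplier of $a_i(g_e-s_e)\le t$. We have $\partial_{a_i}U=-K(a)^{-1}K_iU$, and $t/a_i=g_e-s_e$ whenever $\delta_e>0$. The stationarity equation of R$(t)$ therefore reads

$$\nu_i=r_i+\sum_{e\in E_i}\delta_e\,(g_e-s_e)\qquad(i=1,\dots,m).\tag{5}$$

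The following estimate controls $K(a)^{-1}$ as elements vanish, however different their rates may be.

**Lemma 3.1** *There is a constant $\chi$ such that*

$$\|K(a)^{-1}B_i^\top\|=\|B_iK(a)^{-1}\|\le\chi/a_i\qquad\text{for all }a>0\text{ and all }i.$$

*Consequently, $\|K(a)^{-1}X\|\le C\|X\|/\min_{i\in I}a_i$ for all nonempty $I$ and all $X\in\mathcal R_I$, with $C$ independent of $a$.*

**Proof.** If $B$ has full column rank, the matrices $(B^\top DB)^{-1}B^\top D$ are uniformly bounded over all positive diagonal $D$ [17, 19]. Apply this to the matrix obtained by stacking the $B_i$. For the second claim, write $X=\sum_{i\in I}B_i^\top Q_i$ with $Q_i$ depending linearly on $X$. $\square$

This gives a short proof that the relaxation is consistent, cf. [4, 14].

**Lemma 3.2** *(a) Let $t_j\downarrow0$, let $a^j$ be feasible for R$(t_j)$, and let $a^j\to a^*$ with support $I$. Then $F\in\mathcal R_I$, the sequence $U(a^j)$ is bounded, and every accumulation point of $(a^j,U(a^j))$ is feasible for (1).*

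*(b) If $\hat a\in\mathcal D$ has support $I$, then $a^t=\hat a+t^2\mathbf 1_{\bar I}$ is feasible for R$(t)$ for all small $t$.*

**Proof.** (a) Write $U^j=U(a^j)$. The sum $\sum_ia_i^j\|B_iU^j\|^2=\langle F,U^j\rangle$ is bounded by the compliance constraints. Hence $a_i^jB_iU^j\to0$ for $i\notin I$. Since $F=\sum_iB_i^\top(a_i^jB_iU^j)$, we get $F\in\mathcal R_I$. Lemma 3.1 now bounds $U^j$, and feasibility follows by continuity.

(b) Let $(\hat a,\hat U)$ be feasible. Then $K(a^t)(U(a^t)-\hat U)=O(t^2)$, so $a_i^tB_i(U(a^t)-\hat U)=O(t^2)$ by Lemma 3.1. Thus $a_i^t(g_e-s_e)\le O(t^2)$ for all $e\in E_i$. The compliances do not increase, because $K(a^t)-K(\hat a)$ is positive semidefinite. The bounds on $a$ hold for small $t$. $\square$

For each $I$ with $F\in\mathcal R_I$, the *sizing problem* S$(I)$ is to minimize $w^\top a$ over all $a\ge0$ with support $I$, subject to

$$g_e(a,K(a)^+F)\le s_e\qquad\text{for } e\in E(I):=E_0\cup\bigcup_{i\in I}E_i .$$

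This is a program of the form (2) with rational constraint functions. For $e\in E(I)$, the value of $g_e$ does not change when an element of $\mathcal N_I$ is added to $U$. So the feasible points of S$(I)$ are exactly the feasible designs with support $I$.

**Lemma 3.3** *There is a nonzero polynomial $\pi$ with the following property. For every connected component $\Omega$ of $\{p\in P\mid\pi(p)\ne0\}$, there are a continuous function $\theta>0$ on $\Omega$ and finitely many analytic maps $a(p,t)$, called* branches*, such that the following holds for $p\in\Omega$ and $0<t<\theta(p)$.*

*(a) R$(t)$ and all sizing problems are regular. The local minimizers of R$(t)$ are exactly the values of the branches.*

*(b) Along each branch the active set is constant, and $a,U,Y,\eta,\delta,\nu,r$ are Puiseux functions.*

*(c) Along each branch, each of the functions $a_i$, $r_i$, and $g_e-s_e$ either vanishes identically or has a leading coefficient without zeros in $\Omega$.*

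**Proof.** The set of $(p,t)$ for which R$(t)$ is not regular is semialgebraic. By Lemma 2.2 and Fubini's theorem, it has empty interior. Outside this set, the local minimizers are isolated and hence finite in number.

Take a cylindrical decomposition of the $(p,t,a)$-space adapted to this set, to $P$, to $\{t=0\}$, and to the sets of local minimizers with each given active set. Over an open cell in $P$, the band directly above $t=0$ is an open cell, so it consists of regular parameters. Over this band, the local minimizers form finitely many continuous semialgebraic graphs with constant active sets. These graphs and their multipliers are analytic by Lemma 2.1(a).

Remove from $P$ the cells that are not open, the data for which some sizing problem is not regular, and the zero sets supplied by Lemma 2.4 for the functions in (b). Each of these sets lies in a proper algebraic set, which we remove as well. On each of the finitely many remaining components, the leading coefficients in (c) are analytic and not identically zero. They are also semialgebraic, being limits of $t^{-\alpha}\phi$ with $\alpha$ rational and $\phi$ semialgebraic. Their zero sets thus lie in a proper algebraic set too. Choose $\pi$ to vanish on all these sets. $\square$

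## 4 Convergence Results

In the main theorem, the matrices $B_i$, the loads $F$, and the polynomials $g_e$ are arbitrary subject to the standing assumptions.

**Theorem 4.1** *There is a nonzero polynomial $\pi$ such that the following holds for all $p=(w,s)\in P$ with $\pi(p)\neq0$.*

*(a) For all small $t>0$, problem R$(t)$ is regular, and its local minimizers form finitely many analytic curves $(a(t),U(t))$.*

*(b) As $t\downarrow0$, each curve converges to a point $(a^*,U^*)$, with $\|a(t)-a^*\|=O(t)$. Its multipliers converge as well.*

*(c) Each such limit is an S-stationary point and a local minimizer of (1). More precisely, $w^\top a>w^\top a^*$ for all feasible $(a,U)$ near $(a^*,U^*)$ with $a\ne a^*$.*

*(d) Every local minimizer of $w^\top a$ on $\mathcal D$ is the limit design of one of the curves. If (1) is feasible, the optimal values of R$(t)$ and (1) differ by $O(t)$.*

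By regularity, the curves contain every KKT point at which the Hessian of the Lagrangian is positive semidefinite on the tangent space of the active constraints.

The proof needs two lemmas. In both, we fix a component $\Omega$ and a branch from Lemma 3.3, and we let $A\subseteq E$ be its active set. Since $t^2\le a_i\le\bar a_i$, we have

$$a_i(p,t)=t^{\alpha_i}\big(c_i(p)+o(1)\big),\qquad 0\le\alpha_i\le2,\quad c_i>0 .$$

The limit $a^*(p)$ has the constant support $I=\{i\mid\alpha_i=0\}$. By Lemma 3.2, $F\in\mathcal R_I$ and $U$ is bounded, so $U$ has an analytic limit $U^*(p)$.

Let $V(p,t)=w^\top a(p,t)$, with limit $V_0(p)$. Lemma 2.1 gives

$$\nabla_wV=a,\qquad\nabla_sV=-\eta,\qquad\nabla^2_wV\preceq0,\qquad\partial_tV=-\|\delta\|_1+2t\|\nu\|_1 .\tag{6}$$

Since $V$ is a bounded Puiseux function, $\eta$ has a limit $\eta^*$, and

$$a^*=\nabla_wV_0,\qquad\eta^*=-\nabla_sV_0,\qquad\nabla_w^2V_0\preceq0 .\tag{7}$$

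The main difficulty is to bound $\delta_e=\eta_e/a_i$ for the vanishing elements.

**Lemma 4.2** *For every $p\in\Omega$ we have $V=V_0+O(t)$ and $a=a^*+O(t)$, and the functions $\delta,Y,r,\nu$ are bounded as $t\downarrow0$.*

**Proof.** *Step 1: Reduction to the value function.* For $e\in E_i$ with $i\geq 1$, the gradient $\nabla_Ug_e$ is $B_i^\top$ times a bounded matrix, and $\eta_e=a_i\delta_e$. The gradients of the compliances lie in $\mathcal R_I$, and $\eta$ is bounded. So (3) and Lemma 3.1 give $Y=O(1+\|\delta\|_1)$. By (4) and (5), the same bound holds for $r$ and $\nu$. Hence (6) yields

$$\partial_tV=-\big(1+O(t)\big)\|\delta\|_1+O(t).\tag{8}$$

If $V=V_0+O(t)$ on $\Omega$, then $\partial_tV$ is bounded, and all claims follow from (8) and $a=\nabla_wV$.

Suppose instead that

$$V(p,t)=V_0(p)-\gamma(p)\,t^\beta+o(t^\beta)\qquad\text{with }0<\beta<1,\ \gamma\not\equiv0 .$$

Fix $p=(w,s)\in\Omega$ with $\gamma(p)\ne0$. By (8), $\partial_tV$ is bounded above, so $\gamma(p)>0$. Differentiating the expansion with respect to $w$ shows that, throughout $\Omega$,

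$$a_{\bar I}=O(t^\beta).\tag{9}$$

*Step 2: A family of comparison designs.* For $(s',\lambda)$ near $(s,1)$, put

$$b=a(w,s',t/\lambda),\qquad b^\lambda=b_I+\lambda b_{\bar I},\qquad\tilde a=b^\lambda+(1-1/\lambda)\,t^2\,\mathbf 1_{\bar I}.$$

Passing from $b$ to $b^\lambda$ preserves the permitted overstress of each thin element, since $t/b^\lambda_i=(t/\lambda)/b_i$ for $i\in\bar I$. The last term restores the lower bounds:

$$\tilde a_i=t^2+\lambda\big(b_i-(t/\lambda)^2\big)\ge t^2\qquad(i\in\bar I).$$

Each entry of $b$, $b^\lambda$, and $\tilde a$ is a Puiseux function of $((s',\lambda),t)$ with a positive leading coefficient. By the Cauchy–Binet formula, $\det K(\cdot)$ is a nonzero polynomial with nonnegative coefficients. Its values at these three designs therefore also have positive leading coefficients. Thus all quantities below are Puiseux functions, and it suffices to estimate them for fixed $(s',\lambda)$. The displacements of all three designs are bounded, by Lemma 3.1 and $F\in\mathcal R_I$.

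*Step 3: Expansion of the constraints and the cost.* The equilibrium equations give

$$U(b^\lambda)-U(b)=-(\lambda-1)\,K(b)^{-1}K(b_{\bar I})\,U(b^\lambda).\tag{10}$$

They also show that the matrices

$$K(b_{\bar I})U(b)=F-K(b_I)U(b),\qquad \lambda K(b_{\bar I})U(b^\lambda)=F-K(b_I)U(b^\lambda)$$

lie in $\mathcal R_I$, where $K(b)^{-1}$ is bounded. By (9), the difference in (10) is therefore $O(t^\beta)$. For the same reason, replacing $U(b^\lambda)$ by $U(b)$ on the right of (10) causes an error $O(t^{2\beta})$.

Along the branch we likewise have $-K(a)^{-1}K(a_{\bar I})U=t^\beta Q(p)+o(t^\beta)$ for some analytic $Q$. With

$$\mu(\lambda):=(\lambda-1)\lambda^{-\beta},$$

it follows that

$$U(b^\lambda)-U(b)=t^\beta\mu(\lambda)\,Q(w,s')+o(t^\beta).\tag{11}$$

We next show that passing from $b^\lambda$ to $\tilde a$ is negligible for the active constraints. If $e\in A\cap E_i$ with $i\geq 1$, then $b_i(g_e-s'_e)=t/\lambda$. Since $g_e$ is bounded, $1/b_i=O(1/t)$. This bound also holds for all $i\in I$. As $\tilde a-b^\lambda=O(t^2)$, Lemma 3.1 gives, for all these $i$,

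$$B_i\big(U(\tilde a)-U(b^\lambda)\big)=O(t),\qquad\frac t{\tilde a_i}-\frac{t/\lambda}{b_i}=O(t).$$

The compliances depend only on the $B_iU$ with $i\in I$. Active upper bounds concern only indices $i\in I$, where $\tilde a_i=b_i$. Since $\beta<1$, (11) now implies

$$\Gamma_e(\tilde a,t)=s'_e+t^\beta\mu(\lambda)\,d_e(s')+o(t^\beta)\qquad(e\in A)\tag{12}$$

with analytic functions $d_e$. Similarly, $w^\top\tilde a=V(w,s',t/\lambda)+(\lambda-1)w^\top b_{\bar I}+O(t^2)$, so (9) gives

$$w^\top\tilde a=V_0(w,s')+t^\beta\big(-\gamma(w,s')\lambda^{-\beta}+\mu(\lambda)\,d_0(s')\big)+o(t^\beta)\tag{13}$$

with $d_0$ analytic.

*Step 4: Negative curvature.* Consider the equations

$$\Gamma_e(\tilde a,t)=s_e\ \ (e\in A),\qquad s'_e=s_e\ \ (e\notin A)$$

for the unknown $s'$. By (12), they are analytic in $(s',\lambda,t^{1/q})$ for a suitable $q$, and their Jacobian with respect to $s'$ is the identity at $t=0$. They thus have a locally unique analytic solution. It satisfies

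$$s'_e=s_e-t^\beta\mu(\lambda)\,d_e(s)+o(t^\beta)\qquad(e\in A),$$

and it equals $s$ for $\lambda=1$.

For each small fixed $t$, this defines a curve $\lambda\mapsto\tilde a$ that passes through $a(p,t)$ at $\lambda=1$. The curve is feasible for R$(t)$ near $\lambda=1$. Indeed, the constraints in $A$ stay active, the lower bounds hold by Step 2, and the remaining constraints hold by continuity.

By (13), the cost along the curve is a Puiseux function of $(\lambda,t)$ of the form

$$V_0(p)+t^\beta h(\lambda)+o(t^\beta),\qquad h(\lambda)=\lambda^{-\beta}\big(-\gamma+\kappa(\lambda-1)\big),$$

where $\gamma=\gamma(p)$ and $\kappa$ is a constant. For each small $t$, this cost has a local minimum at $\lambda=1$. Differentiating the expansion once and twice in $\lambda$ gives $h'(1)=0$ and $h''(1)\ge0$. The first condition means $\kappa=-\beta\gamma$. But then

$$h''(1)=-\beta(\beta+1)\gamma-2\beta\kappa=-\beta(1-\beta)\gamma<0,$$

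a contradiction. $\square$

All multipliers now have analytic limits, which we mark by a star. Let

$$J=\{i\in\bar I\mid g_e(U^*)\le s_e\text{ for all }e\in E_i\}$$

be the set of vanished elements that are not overstressed. It is constant on $\Omega$ by Lemma 3.3(c).

The adjoint equation (3) holds in the limit, and we claim that

$$\eta^*_e=0\ \ (e\notin E(I)),\qquad r_i^*=0\ \ (i\in I),\qquad r_i^*\ge0\ \ (i\in J).\tag{14}$$

The first statement follows from $\eta_e=a_i\delta_e$. For the others, consider the terms $\delta_e(g_e-s_e)=\delta_et/a_i\ge0$ in (5). For $i\in I$, they tend to zero and $\nu_i=0$. For $i\in J$, their limits are also nonpositive, hence zero, so $r_i^*=\nu_i^*\geq0$.

The second lemma shows that it is strictly costly to insert any thin substructure that uses only elements of $J$ and is in equilibrium at $U^*$.

**Lemma 4.3** *Let $p\in\Omega$. Let $y\ge0$ be nonzero, with support in $J$ and with $K(y)U^*\in\mathcal R_I$. Then $y^\top r^*>0$.*

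**Proof.** Otherwise (14) gives $r_i^*(p)=0$ on the support of $y$. By Lemma 3.3(c), these $r_i^*$ vanish on all of $\Omega$. With $y$ held fixed, we therefore have

$$w^\top y=\langle Y^*,K(y)U^*\rangle\qquad\text{identically on }\Omega.\tag{15}$$

Let $\alpha>0$ be the largest exponent $\alpha_i$ on the support of $y$, and put

$$\Lambda=\{i\mid\alpha_i=\alpha\},\qquad\Lambda^+=\{i\mid\alpha_i<\alpha\}\supseteq I .$$

Then $y_\Lambda\neq0$. The matrix $D=(\partial c_i/\partial w_j)_{i,j\in\Lambda}$ is the limit of a principal submatrix of $t^{-\alpha}\nabla_w^2V$. It is thus symmetric and negative semidefinite. We show that, for $\omega\in\mathbb R^\Lambda$,

$$D\omega\in\mathbb R\,y_\Lambda\quad\Longrightarrow\quad\omega^\top y_\Lambda=0 .\tag{16}$$

Let a dot denote the derivative at $p$ with respect to $w$ in the direction $\omega$. By the symmetry of $\nabla_w^2V$, we have $\dot a_i=\sum_{j\in\Lambda}\omega_j\,\partial_{w_i}a_j=O(t^\alpha)$ for every $i$. From $K(a)\dot U=-K(\dot a)U$ and Lemma 3.1 we get $B_i\dot U=O(t^{\alpha-\alpha_i})$. Hence

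$$\dot U^*\in\mathcal N_{\Lambda^+}.$$

For fixed $X\in\mathcal N_{\Lambda^+}$ we have $\langle X,K(a)U\rangle=\langle X,F\rangle=0$. Dividing by $t^\alpha$ and letting $t\downarrow0$ gives $\langle X,K(c_\Lambda)U^*\rangle=0$ on $\Omega$. Differentiation yields

$$\langle X,K(c_\Lambda)\dot U^*\rangle=-\langle X,K(D\omega)U^*\rangle .$$

Now assume $D\omega\in\mathbb Ry_\Lambda$. The right-hand side then vanishes, because $\langle X,K(y_\Lambda)U^*\rangle=\langle X,K(y)U^*\rangle=0$. Choosing $X=\dot U^*$ shows that $B_i\dot U^*=0$ also for $i\in\Lambda$. Therefore $K(y)\dot U^*=0$.

Next, $\partial_{w_j}V_0=a_j^*$ vanishes identically for $j\in\Lambda$. So (7) gives $\dot a^*=0$ and $\dot\eta^*=0$. By (14), only indices $e\in E(I)$ occur in the limit of (3). Their gradients depend on $U^*$ only through the $B_iU^*$ with $i\in I$. Differentiating (3) in the limit thus gives $K(a^*)\dot Y^*=0$. Hence $\dot Y^*\in\mathcal N_I$ and $\langle\dot Y^*,K(y)U^*\rangle=0$. Differentiating (15) now proves (16).

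By (16), $y_\Lambda$ is orthogonal to $\ker D$, so $y_\Lambda=D\omega$ for some $\omega$. Applying (16) again gives $\omega^\top D\omega=0$. Since $D$ is semidefinite, $y_\Lambda=D\omega=0$, a contradiction. $\square$

**Proof of Theorem 4.1.** Take $\pi$ from Lemma 3.3. Parts (a) and (b) follow from Lemmas 3.3 and 4.2.

(c) The limit is feasible by Lemma 3.2. For $e\in E(I)$, complementarity in R$(t)$ gives $\eta_e^*(g_e-s_e)=0$ in the limit. Together with (3) and (14), this is S-stationarity.

The same relations say that $a^*$ is a KKT point of S$(I)$ with multiplier $\eta^*$, for every $p\in\Omega$. It is nondegenerate, and $D_wa^*\preceq0$ by (7). By Lemma 2.1, it is a strict local minimizer of S$(I)$.

Suppose there are feasible points $(a^j,U^j)\to(a^*,U^*)$ with $a^j\ne a^*$ and $w^\top a^j\le w^\top a^*$. By the preceding paragraph, $\epsilon_j:=\|a^j_{\bar I}\|>0$ for large $j$. We may assume that $a^j_{\bar I}/\epsilon_j\to y$. The elements in $\bar I\setminus J$ remain overstressed, so the support of $y$ lies in $J$. The identity

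$$K(a^j_{\bar I})U^j=F-K(a^j_I)U^j$$

shows that $K(y)U^*\in\mathcal R_I$. Hence $y^\top r^*>0$ by Lemma 4.3.

The same identity shows that $K(a_I^j)^+F$ and $U^j+K(a_I^j)^+K(a^j_{\bar I})U^j$ differ by an element of $\mathcal N_I$. So $a_I^j$ is feasible for S$(I)$ with bounds of the form

$$s_e+\epsilon_j\big\langle\nabla_Ug_e(a^*,U^*),\,K(a^*)^+K(y)U^*\big\rangle+o(\epsilon_j).$$

Lemma 2.1(a), (b) and the adjoint equation give

$$w^\top a^j_I\ge w^\top a^*-\epsilon_j\langle Y^*,K(y)U^*\rangle+o(\epsilon_j).$$

Adding $w^\top a^j_{\bar I}$, we obtain $w^\top a^j\ge w^\top a^*+\epsilon_j\,y^\top r^*+o(\epsilon_j)$, a contradiction.

(d) Each local minimizer on $\mathcal D$ is a local minimizer of a regular sizing problem. There are thus only finitely many, and consequently each is strict.

Let $\hat a$ be one of them. Minimize the cost over the feasible points of R$(t)$ in a small closed ball around $\hat a$. By Lemma 3.2, minimizers exist for small $t$ and converge to $\hat a$. They are eventually interior to the ball, so they lie on the finitely many curves. One of these curves therefore has the limit design $\hat a$.

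Finally, the optimal value of R$(t)$ is the smallest cost on the curves. By (b), it differs by $O(t)$ from the smallest cost of their limits. By Lemma 3.2, the latter is the optimal value of (1). $\square$

We turn to the L-shaped scheme. Its limits are M-stationary under MPVC-CPLD [9, Theorem 4.1]. The next result shows that genericity and local minimality cannot replace this assumption.

**Theorem 4.4** *There is a truss with seven bars and four load cases, with the volume as objective and one common bound on all absolute stresses, that has the following properties.*

*(a) For all small $t>0$, NLP$(t)$ has a strict local minimizer that is a KKT point. These points converge to a feasible point $(a^*,U^*)$ of (1).*

*(b) No feasible point $(a^*,U)$ of (1) is weakly stationary.*

*Both properties persist under all small perturbations of the costs, the bounds, the bar lengths, and the forces at the loaded nodes. They also persist if the bounds $a_i\ge t^2$ are added to NLP$(t)$.*

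**Proof.** *The truss.* All nodes lie on a line and move along it. Bars may overlap, as usual in ground structures. The free nodes $0,1,2,3$ are at positions $0,-1,1,\frac12$. For $j=1,2,3$, bar $j$ joins node $j$ to a support, and bar $3+j$ joins node $j$ to node $0$. Bar $7$ joins node $0$ to a support. For a fixed $\ell\ge3$, the lengths are

$$(\ell_1,\dots,\ell_7)=(\ell,\ \ell,\ 3,\ 1,\ 1,\ \tfrac12,\ 2),$$

and $w_i=\ell_i$. Young's modulus is one.

Let the row vector $x_j\in\mathbb R^4$ contain the displacements of node $j$ in the four load cases. Up to sign, the stress vectors are

$$\sigma_j=x_j/\ell_j,\qquad\sigma_{3+j}=(x_0-x_j)/\ell_{3+j}\quad(j=1,2,3),\qquad\sigma_7=x_0/\ell_7 .$$

The stress constraints are $\pm\sigma_{ik}\le4$. The compliance and area bounds are so large that they are inactive at all points considered. The equilibrium equations are

$$a_j\sigma_j-a_{3+j}\sigma_{3+j}=F_j\quad(j=1,2,3),\qquad\sum_{i=4}^7a_i\sigma_i=0,\tag{17}$$

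with

$$F_1=(-8,-2,9,11),\qquad F_2=(-2,-8,9,11),\qquad F_3=(-4,-4,12,4).$$

These three rows form a basis of the orthogonal complement of $\zeta=(2,2,1,1)^\top$. In particular, $x_0\zeta=0$ whenever $a>0$.

*An auxiliary problem.* Write $a_i=\rho y_i$ for $i=4,\dots,7$, with $y_6=1$, and divide the last equation of (17) by $\rho$. The displacements then depend analytically on $(a_1,a_2,a_3,y,\rho)$, including at $\rho=0$. Let P$(\rho)$ be the problem of minimizing the volume over $(a_1,a_2,a_3,y_4,y_5,y_7)$, subject to the stress constraints of all bars except bar $6$.

For $\rho=0$ we have $x_j=\ell_jF_j/a_j$, and $x_0$ is the mean of $x_1,x_2,x_3,0$ with weights $y_i/\ell_i$, $i=4,\dots,7$. Consider the point

$$(a_1,a_2,a_3)=(\ell,\ell,3),\qquad y_4=y_5=y_7=4.\tag{18}$$

There $x_j=F_j$ and $x_0=(-4,-4,8,8)$, so

$$\sigma_4=(4,-2,-1,-3),\quad\sigma_5=(-2,4,-1,-3),\quad\sigma_6=(0,0,-8,8),\quad\sigma_7=(-2,-2,4,4).$$

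The stresses in bars $1$ and $2$ are at most $11/3$ in absolute value. The active constraints are the upper bounds on $\sigma_{33},\sigma_{41},\sigma_{52},\sigma_{73},\sigma_{74}$.

Since $0,x_1,x_2,x_3$ are affinely independent, we may use $x_0\in\zeta^\perp$ as a local coordinate in place of $(y_4,y_5,y_7)$. Near (18), problem P$(0)$ is then to minimize $\ell a_1+\ell a_2+3a_3$ subject to

$$\frac{12}{a_3}\le4,\qquad x_{01}+\frac{8\ell}{a_1}\le4,\qquad x_{02}+\frac{8\ell}{a_2}\le4,\qquad\frac{x_{03}}2\le4,\qquad\frac{x_{04}}2\le4 .$$

The five gradients are linearly independent on $\mathbb R^3\times\zeta^\perp$. The KKT conditions hold with multiplier $9/4$ for the first constraint and $\ell^2/8$ for each of the others. The Lagrangian is the sum of a linear function of $x_0$ and a function of $(a_1,a_2,a_3)$ with positive definite Hessian. Every nonzero tangent vector has a nonzero component in these three variables. So (18) is a nondegenerate local minimizer.

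Lemma 2.1 gives local minimizers of P$(\rho)$ with an analytic value $W(\rho)$. To compute $W'(0)$, note that $x_0\zeta=0$ implies

$$\sigma_{41}+\sigma_{52}+\sigma_{73}+\sigma_{74}=-x_{11}-x_{22}.$$

At (18), equation (17) gives $\partial_\rho x_{11}=\partial_\rho x_{22}=16$ and $\partial_\rho\sigma_{33}=-8/3$. The $\rho$-derivative of the volume is $33/2$. Thus

$$W'(0)=\frac{33}2-\frac{\ell^2}8\cdot32-\frac94\cdot\frac83=\frac{21}2-4\ell^2<0 .$$

*Proof of (a).* Take the minimizer of P$(t)$. Bar $6$ is overstressed and has $a_6=t$. All other bars have $a_i>t$, since $y_4,y_5,y_7$ are close to $4$. No constraint of NLP$(t)$ is at its corner.

Near this point, NLP$(t)$ therefore consists of the constraints of P$(\rho)$ together with $\rho\le t$. Since $W$ is strictly decreasing, Lemma 2.1(b) shows that the point is a strict local minimizer. It is a KKT point, with multiplier $-W'(t)>0$ for $\rho\le t$. Bounds $a_i\ge t^2$ would be inactive. As $t\downarrow0$, the displacements converge, and the designs tend to

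$$a^*=(\ell,\ell,3,0,0,0,0).$$

*Proof of (b).* At a feasible point $(a^*,U)$ we have $x_j=F_j$ for $j=1,2,3$, while $x_0$ is arbitrary. Suppose the point is weakly stationary.

Since $r_1=0$ and $w_1>0$, the row of $Y$ belonging to node $1$ is nonzero. Bar $1$ has no active constraint. So the row of (3) for node $1$ forces a positive multiplier on a constraint of bar $4$, say in load case $k$.

The row of $K(a^*)$ for node $0$ is zero. The corresponding row of (3) thus requires a bar $i\in\{5,6,7\}$ with $\sigma_{ik}=-\sigma_{4k}=\pm4$. The displacements of the far ends of bars $4$ and $i$ must then differ by $4(\ell_4+\ell_i)$, which equals $8$, $6$, or $12$, respectively. The actual absolute differences are

$$|F_1-F_2|=(6,6,0,0),\qquad|F_1-F_3|=(4,2,3,7),\qquad|F_1|=(8,2,9,11).$$

None of these vectors contains the value required of it, a contradiction.

*Stability.* Problem P$(\rho)$ depends analytically on all the listed data. The nondegenerate minimizer, the inequality $W'(0)<0$, and all strict inequalities used above persist under small perturbations. $\square$

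The limit can be arbitrarily wasteful. Decreasing $a_1$ and $a_2$ from $\ell$ to $11/4$ gives a segment of feasible designs along which the volume falls from $2\ell^2+9$ to $11\ell/2+9$. The exempt bar holds three other thin bars just above the threshold, and their stress constraints continue to restrict the main structure.

Two examples show that the hypotheses of Theorem 4.1 are needed. The first concerns KKT points that are not local minimizers.

**Example 4.5** In the truss of Theorem 4.4, raise the stress bound of bar $6$ to $9$, and consider R$(t)$. Put $\xi=t/\rho$. The constraints active at (18) become $\sigma_{ik}\le4+\xi/y_i$ for $i=4,5,7$, and $\sigma_{33}\le4+\rho\xi/a_3$.

Treat $(\rho,\xi)$ as parameters. Lemma 2.1 gives local minimizers near (18) with an analytic value $W(\rho,\xi)$, where

$$\partial_\rho W(0,0)=\tfrac{21}2-4\ell^2<0,\qquad\partial_\xi W(0,0)=-\ell^2/8<0 .$$

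Hence the derivative of $\rho\mapsto W(\rho,t/\rho)$ vanishes at some $\rho$ of order $\sqrt t$. This gives KKT points of R$(t)$ whose designs converge to $a^*$. The proof of Theorem 4.4(b) applies with $17/2$ in place of the required value $6$, so the limit is not weakly stationary. The construction again persists under small perturbations of the data. $\Diamond$

The second example shows that some data must be excluded.

**Example 4.6** Let $B_1=(1,0)$, $B_2=(0,1)$, and $B_3=(1,1)$. This describes a chain of three unit bars between two supports. Take $w=(2,1,3)$ and the loads $(1,0)^\top$, $(0,1)^\top$, $(2,2)^\top$. Impose the stress constraints $B_1u_1\le1$, $B_3u_2\le1$, and $B_3u_3\le4$, and let all other bounds be large.

With $z_i=1/a_i$, a load $(\phi_1,\phi_2)^\top$ produces

$$B_3u=\frac{\phi_1z_1+\phi_2z_2}{1+a_3(z_1+z_2)},\qquad B_1u=z_1(\phi_1-a_3B_3u).$$

Substitute $z_i=1+\sqrt t\,\xi_i$ for $i=1,2$ and $a_3=\sqrt t\,\xi_3$. Divide $w^\top a-3$ and the three functions $\Gamma_e-s_e$ by $\sqrt t$. The resulting program is analytic in $\sqrt t$, and for $t=0$ it is

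$$\min\ -2\xi_1-\xi_2+3\xi_3\quad\text{s.t.}\quad\xi_1-\xi_3\le0,\quad\xi_2-2\xi_3-\frac1{\xi_3}\le0,\quad2\xi_1+2\xi_2-8\xi_3-\frac1{\xi_3}\le0 .$$

At $\xi=(1,4,1)/\sqrt2$, all three constraints are active. Their gradients $(1,0,-1)$, $(0,1,0)$, $(2,2,-6)$ are independent, and the multipliers are $\frac32,\frac12,\frac14$.

By Lemma 2.1, R$(t)$ has strict local minimizers converging to $a^*=(1,1,0)$, with error of order $\sqrt t$. At the limit, $a_2$ can be decreased without losing feasibility. The limit is therefore neither a local minimizer nor S-stationary. $\Diamond$

## 5 Final Remarks

For problem (1) with generic costs and bounds, local minimizers of the ε-relaxation converge to S-stationary local minimizers, even when the limiting stiffness matrix is singular. The L-shaped scheme has no such guarantee. The difference appears in (8). In the ε-relaxation, a thin element with stress multiplier $\eta_e$ contributes $-\eta_e/a_i$ to the derivative of the value with respect to $t$. In the L-shaped scheme, an element above the threshold contributes nothing, so its multiplier can survive in the limit.

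The positive result has three restrictions. First, the bounds are varied independently, and a particular instance with equal stress bounds may be exceptional. An arbitrarily small random perturbation of $(w,s)$ that has a density leaves the exceptional set with probability one. If the bounds are only decreased, the limits remain feasible for the original instance.

Second, local minimality in Theorem 4.1(c) refers to the variables $(a,U)$ of the MPVC. When $K(a^*)$ is singular, this can be weaker than local minimality on $\mathcal D$.

Third, the subproblems are assumed to be solved exactly, and the proof gives no explicit bound on how small $t$ must be.
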